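\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pc}{\mathrm{pc}}

\begin{document}

\title{\bf Discrete-Time Linear-Quadratic Stackelberg Games: Solvability and Cost of Time-Consistent Open-Loop Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} This paper treats finite-horizon, discrete-time linear-quadratic Stackelberg games with nonnegative definite weights and a unique follower response. Ni, Liu and Zhang proposed an open-loop equilibrium solution for the deterministic game. We show that their solvability conditions are not necessary, and that their solution is time-inconsistent for generic data once there are two stages. Consistency is recovered by recomputing the follower's response from the current state, and this second notion also accommodates i.i.d.\ multiplicative noise. For both notions we give a necessary and sufficient condition for unique existence. We then suppose that the leader's weight on her own control is positive definite and that her other weights lie between $a$ and $b$ times those of the follower. Put $\theta=\frac14(\sqrt b-\sqrt a)^2\gamma$, where $\gamma$ measures the follower's gain from foresight. If $\theta<1$, the associated nonsymmetric Riccati-like equation is solvable, and the leader's cost is at most $\big(\frac{1+\theta}{1-\theta}\big)^2$ times her precommitted cost, for every horizon and dimension. The threshold and the factor are both best possible.

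\medskip
{\bf Key words:} Stackelberg game, time consistency, Riccati-like equation, value of commitment

\section{Introduction}

In a Stackelberg game the leader moves first, knowing how the follower will respond. The dynamic theory began with Simaan and Cruz \cite{SC1,SC2}, and \cite{BO} gives a systematic account. Under open-loop information the leader announces a plan for the whole horizon. The resulting linear-quadratic (LQ) problem is treated in \cite{XZC} for deterministic difference equations and in \cite{Yong} for stochastic differential equations. Part of the value of the announced plan comes from its influence on the follower's early actions. Once those actions have been taken, the leader generally prefers another plan \cite{Kydland}.

One response to this time inconsistency, due to Strotz \cite{Strotz}, is to seek an equilibrium among the successive selves of a decision maker. Its open-loop form is developed for control problems in \cite{HJZ,NZK}. Two works that carry it over to Stackelberg games are closest to ours. Moon and Yang \cite{MY} construct a time-consistent open-loop solution in continuous time, assuming that some nonsymmetric Riccati equations are solvable. Ni, Liu and Zhang \cite{NLZ} define an open-loop equilibrium solution of the deterministic discrete-time game. They state that unique existence is equivalent to the invertibility of certain matrices at every stage \cite[Theorem 3.10]{NLZ}, and that the solution is weakly time-consistent \cite[Theorem 3.12]{NLZ}. They leave the stochastic game for future work. All our references to \cite{NLZ} are to the arXiv version of March 2022.

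More recently, L\"u, Ma and Wang \cite{LMW} proved global solvability of the equations for a continuous-time \emph{closed-loop} equilibrium in scalar and full-rank cases. They remark that solvability of the open-loop equations of \cite{MY} remains unclear. It is also natural to ask how much the leader loses by giving up commitment. Efficiency ratios have been estimated for Nash equilibria of scalar LQ games \cite{BZ}, but we know of no such estimate for the solutions of \cite{MY,NLZ}.

We address solvability and loss in discrete time. The weights are nonnegative definite and the follower's response is unique throughout. The results are as follows.

\begin{itemize}
\item[1.] We find exactly when the solution of \cite{NLZ}, here called \emph{anchored}, is time-consistent. With at least two stages this fails generically, so \cite[Theorem 3.12]{NLZ} does not hold as stated. A time-consistent anchored solution must be a \emph{renewed} solution, in which each self recomputes the follower's response from the current state. Renewed solutions are always time-consistent (Theorem \ref{thm-tc}). They are a discrete-time counterpart of the solutions in \cite{MY}, and we do not claim the idea of restarting as new.

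\item[2.] We characterize unique existence for anchored solutions of deterministic games, and for renewed solutions of games with i.i.d.\ multiplicative noise (Theorem \ref{thm-exact}). The conditions of \cite[Theorem 3.10]{NLZ} are sufficient but not necessary. In a deterministic game the exact condition is that one polynomial, a product of stagewise determinants, does not vanish at zero. For noise with infinite support, every factor must be nonzero. A deterministic game with scalar state is always uniquely solvable if each player's weight on his or her own control is positive definite (Theorem \ref{thm-scalar}). This fails in dimension two.

\item[3.] Suppose that the leader's weight on her own control is positive definite and that her other weights are comparable with the follower's. We introduce a number $\theta$, computed from symmetric problems only. If $\theta<1$, the nonsymmetric Riccati-like equation is solvable and the leader's cost is at most $\big(\frac{1+\theta}{1-\theta}\big)^2$ times her precommitted cost. The factor is attained for each $\theta\in(0,1)$, and existence can fail at $\theta=1$ (Theorem \ref{thm-cost}). For renewed solutions, and a positive definite state weight of the follower, a stagewise matrix inequality bounds $\theta$ (Corollary \ref{cor}).
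\end{itemize}

Section \ref{sec-game} formulates the game. Section \ref{sec-sol} defines the solutions and states the results, which are proved in Section \ref{sec-proofs}. Section \ref{sec-ex} contains two examples, and Section \ref{sec-concl} concludes.

\emph{Notations.} For $0\le t<N$ put $\TT_t=\{t,\dots,N-1\}$. Let $w_0,\dots,w_{N-1}$ be i.i.d.\ random vectors, and let $\nu\in\{1,2,\dots,\infty\}$ be the number of points in their common support. Put $\mathcal F_k=\sigma(w_0,\dots,w_{k-1})$ and $\E_k=\E[\,\cdot\,|\mathcal F_k]$. The space of square-integrable $\mathcal F_k$-measurable vectors in $\R^m$ is $l^2(k;\R^m)$, and $l^2(\TT_t;\R^m)=\prod_{k\in\TT_t}l^2(k;\R^m)$. The process $h\one_k$ equals $h$ at time $k$ and zero otherwise. The restriction of $v$ to $\TT_k$ is $v|_{\TT_k}$. Inequalities between symmetric matrices are written $\preceq$ and $\prec$.

\section{Stackelberg game}\label{sec-game}

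The state equation and the costs are
\begin{gather}
X_{k+1}=AX_k+B_1u_k+B_2v_k,\quad k\in\TT_t,\qquad X_t=x\in l^2(t;\R^n),\label{state}\\
J_i(t,x;u,v)=\E\Big[\sum_{k=t}^{N-1}\big(X_k^TQ_iX_k+u_k^TR_iu_k+v_k^TW_iv_k\big)+X_N^TG_iX_N\Big],\quad i=1,2.\label{cost}
\end{gather}
The follower chooses $u\in l^2(\TT_t;\R^{m_1})$ and pays $J_1$. The leader chooses $v\in l^2(\TT_t;\R^{m_2})$ and pays $J_2$. At stage $k$ the matrices $A,B_1,B_2$ are square-integrable functions of $w_k$. Affine functions give the usual model with multiplicative noise. The weights are deterministic, symmetric and nonnegative definite. All stage data may depend on $k$, and we suppress this index. The case $\nu=1$ is the \emph{deterministic game}; with constant data it is the game of \cite{NLZ}.

Starting from $P_N=G_1$, define backwards
\begin{equation}\label{P}
\left\{\begin{aligned}
&M_k=R_1+\E[B_1^TP_{k+1}B_1],\\
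&H_k^1=M_k^{-1}\E[B_1^TP_{k+1}A],\qquad H_k^2=M_k^{-1}\E[B_1^TP_{k+1}B_2],\\
&\widetilde A_k=A-B_1H_k^1,\qquad \widetilde B_k=B_2-B_1H_k^2,\qquad C_k=\E[B_2^TP_{k+1}\widetilde A_k],\\
&P_k=Q_1+(H_k^1)^TR_1H_k^1+\E[\widetilde A_k^TP_{k+1}\widetilde A_k].
\end{aligned}\right.
\end{equation}
The recursion reaches time $t$ exactly when
\begin{equation}\tag{H}
M_k\succ0,\qquad k\in\TT_t.
\end{equation}
For instance, $R_1\succ0$ suffices. The following lemma is standard; compare \cite[Theorem 3.3]{NLZ}.

\begin{lemma}\label{lem-follower}
Fix $(t,x)$ and $v$. A control $u$ minimizes $J_1(t,x;\cdot,v)$ if and only if, for each $k\in\TT_t$, no change of $u_k$ alone lowers $J_1(k,X_k;u|_{\TT_k},v|_{\TT_k})$. There is exactly one such control if and only if {\rm(H)} holds. In that case this control, denoted by $\alpha^t(x,v)$, is a bounded linear function of $(x,v)$, and along its trajectory
\begin{equation}\label{restrict}
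\alpha^t(x,v)|_{\TT_k}=\alpha^k(X_k,v|_{\TT_k}),\qquad k\in\TT_t.
\end{equation}
\end{lemma}

Under (H), a leader who can commit obtains the \emph{precommitted cost}
\[
J_2^{\pc}(t,x)=\inf_v J_2(t,x;\alpha^t(x,v),v).
\]
If $W_2\succ0$, this is the infimum of a continuous, uniformly convex quadratic functional on a Hilbert space, so it is attained.

\section{Open-loop equilibrium solutions}\label{sec-sol}

\subsection{Definition}

The leader's self at time $k$ controls only $v_k$. To evaluate a deviation she must predict the follower's reaction, and we consider two ways of doing so.

\begin{definition}\label{def}
Assume {\rm(H)}. Let $u^*=\alpha^t(x,v^*)$, with state $X^*$, and write $v^{k,h}=v^*+h\one_k$. Consider the inequalities
\begin{equation}\label{ineq}
J_2(k,X_k^*;u^*|_{\TT_k},v^*|_{\TT_k})\le J_2(k,X_k^*;u^{k,h},v^{k,h}|_{\TT_k}),\qquad k\in\TT_t,\ h\in l^2(k;\R^{m_2}).
\end{equation}
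\begin{itemize}
\item[i)] In a deterministic game, $(u^*,v^*)$ is an anchored solution for $(t,x)$ if \eqref{ineq} holds with $u^{k,h}=\alpha^t(x,v^{k,h})|_{\TT_k}$.
\item[ii)] For any $\nu$, $(u^*,v^*)$ is a renewed solution for $(t,x)$ if \eqref{ineq} holds with $u^{k,h}=\alpha^k(X_k^*,v^{k,h}|_{\TT_k})$.
\end{itemize}
\end{definition}

\begin{remark}
By Lemma \ref{lem-follower}, a game has a unique open-loop equilibrium solution in the sense of \cite[Definition 3.1]{NLZ} precisely when {\rm(H)} holds and there is exactly one anchored solution. Below, a statement about ``either kind'' covers anchored solutions with $\nu=1$ and renewed solutions with any $\nu$.
\end{remark}

Linearity and \eqref{restrict} give $u^{k,h}=u^*|_{\TT_k}+\Gamma_kh$, where
\[
\Gamma_kh=\alpha^t(0,h\one_k)|_{\TT_k}\quad\text{(anchored)},\qquad
\Gamma_kh=\alpha^k(0,h\one_k)\quad\text{(renewed)}.
\]
Extend $\Gamma_kh$ by zero before time $k$, and put
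\begin{equation}\label{Gamma}
\Gamma v=\sum_{k\in\TT_t}\Gamma_kv_k,\qquad \Lambda v=\alpha^t(0,v).
\end{equation}
Thus $\Lambda$ is the follower's actual reaction, which looks ahead. The causal map $\Gamma$ is the reaction that the leader's selves take into account.

\subsection{Characterizations}

In a deterministic game let
\[
\Sigma_\tau^\tau=0,\qquad \Sigma_{k+1}^\tau=\widetilde A_k\Sigma_k^\tau\widetilde A_k^T+B_1M_k^{-1}B_1^T,\quad k\ge\tau.
\]
The two kinds of solution are distinguished by the matrices
\begin{equation}\label{D}
D_k=C_k\Sigma_k^t\quad\text{(anchored)},\qquad D_k=0\quad\text{(renewed)}.
\end{equation}
To arbitrary controls $(u,v)$ with state $X$ we attach the adjoint processes
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
p_k&=Q_1X_k+\E_k[A^Tp_{k+1}],& p_N&=G_1X_N,\\
\lambda_k&=Q_2X_k-(H_k^1)^TR_2u_k+\E_k[\widetilde A_k^T\lambda_{k+1}],\quad& \lambda_N&=G_2X_N,\\
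Z_k&=Q_2X_k+\E_k[A^TZ_{k+1}],& Z_N&=G_2X_N,
\end{aligned}\right.
\end{equation}
and the residuals
\begin{equation}\label{residual}
\left\{\begin{aligned}
f_k^1&=R_1u_k+\E_k[B_1^Tp_{k+1}],\\
f_k^2&=W_2v_k-(H_k^2)^TR_2u_k+\E_k[\widetilde B_k^T\lambda_{k+1}]-D_k(\lambda_k-Z_k).
\end{aligned}\right.
\end{equation}
All these processes are square-integrable, by the independence of $w_k$ and $\mathcal F_k$ and the conditional Cauchy--Schwarz inequality. For anchored solutions the next proposition restates the stationary condition of \cite[Theorem 3.7]{NLZ}. The use of two adjoint equations for the leader comes from that paper.

\begin{proposition}\label{prop}
Assume {\rm(H)}. For either kind, $(u,v)$ is a solution for $(t,x)$ if and only if $f_k^1=0$ and $f_k^2=0$ for all $k\in\TT_t$.
\end{proposition}

We add a real parameter $s$ by replacing $W_2$ with $W_2+sI$ in \eqref{residual}. Put $B=(B_1\ \ B_2)$ and
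\begin{gather*}
c_k=\begin{pmatrix}u_k\\v_k\end{pmatrix},\quad
f_k=\begin{pmatrix}f_k^1\\f_k^2\end{pmatrix},\quad
\mathbf Y_k=\begin{pmatrix}p_k\\\lambda_k\\Z_k\end{pmatrix},\quad
\mathbf Q=\begin{pmatrix}Q_1\\Q_2\\Q_2\end{pmatrix},\quad
\mathbf G=\begin{pmatrix}G_1\\G_2\\G_2\end{pmatrix},\\
\mathbf K_k=\begin{pmatrix}0&0\\-(H_k^1)^TR_2&0\\0&0\end{pmatrix},\qquad
\mathbf L_k=\operatorname{diag}(A^T,\widetilde A_k^T,A^T),\\
\mathbf F_k(s)=\begin{pmatrix}R_1&0\\ \big(D_k(H_k^1)^T-(H_k^2)^T\big)R_2&W_2+sI\end{pmatrix},\qquad
\mathbf D_k=\begin{pmatrix}B_1^T&0&0\\0&\widetilde B_k^T-D_k\widetilde A_k^T&D_kA^T\end{pmatrix}.
\end{gather*}
Then $\mathbf Y_N=\mathbf GX_N$ and
\begin{equation}\label{stacked}
\mathbf Y_k=\mathbf QX_k+\mathbf K_kc_k+\E_k[\mathbf L_k\mathbf Y_{k+1}],\qquad
f_k=\mathbf F_k(s)c_k+\E_k[\mathbf D_k\mathbf Y_{k+1}].
\end{equation}
The associated Riccati-like equation is
\begin{equation}\label{riccati}
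\left\{\begin{aligned}
\Omega_k(s)&=\mathbf F_k(s)+\E[\mathbf D_k\mathbf T_{k+1}(s)B],\\
\Theta_k(s)&=-\Omega_k(s)^{-1}\E[\mathbf D_k\mathbf T_{k+1}(s)A],\\
\mathbf T_k(s)&=\mathbf Q+\mathbf K_k\Theta_k(s)+\E\big[\mathbf L_k\mathbf T_{k+1}(s)(A+B\Theta_k(s))\big],\qquad \mathbf T_N(s)=\mathbf G.
\end{aligned}\right.
\end{equation}
We call \eqref{riccati} \emph{regular} if, when it is run at $s=0$, the matrices $\Omega_{N-1}(0),\dots,\Omega_t(0)$ are successively invertible.

\begin{theorem}\label{thm-exact}
Assume {\rm(H)}, fix $(t,x)$, and consider either kind of solution.
\begin{itemize}
\item[i)] If \eqref{riccati} is regular, there is exactly one solution, and it is generated by $c_k=\Theta_k(0)X_k$.
\item[ii)] Let $\nu<\infty$. Then \eqref{riccati} is well defined for all but finitely many $s$, and
\begin{equation}\label{Delta}
\Delta(s)=\prod_{k\in\TT_t}\big(\det\Omega_k(s)\big)^{\nu^k}
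\end{equation}
extends to a nonzero polynomial. There is exactly one solution if and only if $\Delta(0)\ne0$. In that case the solution is the limit, as $s\to0$, of the controls generated by $c_k=\Theta_k(s)X_k$.
\item[iii)] Let $\nu=\infty$. There is exactly one renewed solution if and only if \eqref{riccati} is regular.
\end{itemize}
\end{theorem}

\begin{remark}
The factors in \eqref{Delta} are rational functions, and a zero of one may be cancelled by a pole of another. This is why stagewise invertibility is not necessary in a deterministic game. Section \ref{sec-ex} shows that each of the two invertibility conditions in \cite[Theorem 3.10]{NLZ} can fail while the solution is unique. Part iii) says that no such compensation occurs with, for example, nondegenerate Gaussian noise.
\end{remark}

With a scalar state, the usual positivity assumptions make any further test unnecessary.

\begin{theorem}\label{thm-scalar}
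Let $\nu=1$, $n=1$, and $R_1\succ0$, $W_2\succ0$ at each stage. Then \eqref{riccati} is regular for both kinds of solution, for all $m_1$, $m_2$ and $N$. Under the same assumptions with $n=2$, each kind of solution can fail to exist.
\end{theorem}

\subsection{About time consistency}

A solution for $(t,x)$ is \emph{time-consistent} if, for every $\tau\in\TT_t$, its restriction to $\TT_\tau$ is a solution of the same kind for $(\tau,X_\tau^*)$. This is the weak time consistency of \cite{BO,NLZ}.

\begin{theorem}\label{thm-tc}
Assume {\rm(H)}.
\begin{itemize}
\item[i)] Every renewed solution is time-consistent. For renewed solutions the following are also equivalent:
\begin{itemize}
\item[a)] equation \eqref{riccati} is regular;
\item[b)] there is exactly one solution for each initial pair $(\tau,y)$ with $\tau\in\TT_t$;
\item[c)] there is a solution for $(t,x)$ whose restriction to $\TT_\tau$ is the only solution for $(\tau,X_\tau^*)$, for each $\tau\in\TT_t$.
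\end{itemize}
\item[ii)] An anchored solution is time-consistent if and only if
\begin{equation}\label{tc}
C_k\Sigma_k^\tau(\lambda_k-Z_k)=0,\qquad t\le\tau<k\le N-1.
\end{equation}
In that case it is a renewed solution.
\item[iii)] Fix $n,m_1,m_2$ and $N-t\ge2$, and consider deterministic games with constant data and positive definite weights. Outside the zero set of a nonzero polynomial in the data and $x$, the anchored solution exists, is unique, and is not time-consistent.
\end{itemize}
\end{theorem}

\begin{remark}
The argument for \cite[Theorem 3.12]{NLZ} uses the same Riccati-like equation for the initial times $t$ and $\tau$. Its coefficients, however, contain the sum $\sum_{i=t}^{k-1}D_i^{(k)}$ of that paper. This sum equals $-C_k\Sigma_k^t$ and changes with the initial time. Example \ref{ex1} exhibits the resulting inconsistency directly from the definition.
\end{remark}

\subsection{About solvability and the leader's cost}

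We now seek a condition that guarantees regularity in advance and also controls the leader's loss. Assume that, for some $0\le a\le b$ and at each stage,
\begin{equation}\label{compare}
W_2\succ0,\qquad aQ_1\preceq Q_2\preceq bQ_1,\qquad aR_1\preceq R_2\preceq bR_1,\qquad aG_1\preceq G_2\preceq bG_1.
\end{equation}
Such $a$ and $b$ always exist when $Q_1,R_1,G_1$ are positive definite. Put $\|v\|_W^2=\E\sum_{k\in\TT_t}v_k^TW_2v_k$ and
\begin{equation}\label{theta}
\gamma=\sup_{v\ne0}\frac{J_1(t,0;\Gamma v,v)-J_1(t,0;\Lambda v,v)}{\|v\|_W^2},\qquad
\theta=\frac{(\sqrt b-\sqrt a)^2}{4}\,\gamma .
\end{equation}
The number $\gamma$ is the worst-case regret of the causal reaction $\Gamma$ against the optimal noncausal reaction, a quantity familiar from regret-optimal control \cite{GH}. It depends only on the follower's problem, on $W_2$, and on the kind of solution. The other factor in $\theta$ measures the disagreement between the players.

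\begin{theorem}\label{thm-cost}
Assume {\rm(H)} and \eqref{compare}, and consider either kind of solution.
\begin{itemize}
\item[i)] If $\theta<1$, then \eqref{riccati} is regular, and for every $x$ the unique solution satisfies
\begin{equation}\label{price}
J_2^{\pc}(t,x)\le J_2(t,x;u^*,v^*)\le\Big(\frac{1+\theta}{1-\theta}\Big)^2J_2^{\pc}(t,x).
\end{equation}
\item[ii)] Let $0<a<b$ and $\theta\in(0,1]$ be prescribed. There are a deterministic two-stage game with constant data, $n=3$ and $m_1=m_2=1$, and an initial state, with the following properties. The game satisfies {\rm(H)} and \eqref{compare}, has the prescribed $\theta$, and its anchored and renewed solutions coincide. If $\theta<1$, then $J_2^{\pc}>0$ and the upper bound in \eqref{price} is attained. If $\theta=1$, there is no solution.
\end{itemize}
\end{theorem}

For renewed solutions the hypothesis can be verified one stage at a time, using only \eqref{P}.

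\begin{corollary}\label{cor}
Assume {\rm(H)} and \eqref{compare}, and consider renewed solutions. Suppose that for some $\theta_0\in[0,1)$,
\begin{equation}\label{test}
Q_1\succ0,\qquad(\sqrt b-\sqrt a)^2\,C_kQ_1^{-1}C_k^T\preceq4\theta_0W_2,\qquad k\in\TT_t.
\end{equation}
Then $\theta\le\theta_0$ for every initial time in $\TT_t$. Hence the solution exists, is unique and time-consistent, and satisfies \eqref{price} with $\theta_0$ in place of $\theta$. If also $Q_2\succeq qI$ and $P_k\preceq\bar pI$ on $\TT_t$, with $q>0$, then
\[
\E|X_k^*|^2\le\frac\beta q\Big(1-\frac q\beta\Big)^{k-t}\E|x|^2,\quad k\in\TT_t,
\qquad\text{where }\ \beta=b\bar p\Big(\frac{1+\theta_0}{1-\theta_0}\Big)^2.
\]
\end{corollary}

\section{Proofs}\label{sec-proofs}

Write $z(x,u,v)=(X,u)$, where $X$ solves \eqref{state}. This pair is linear in $(x,u,v)$. For $z=(X,u)$ and $z'=(X',u')$ put
\[
\langle z,z'\rangle_i=\E\Big[\sum_{k\in\TT_t}\big(X_k^TQ_iX_k'+u_k^TR_iu_k'\big)+X_N^TG_iX_N'\Big],\qquad i=1,2.
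\]
Let $\|\cdot\|_i$ be the corresponding seminorms, and let $\langle\cdot,\cdot\rangle_W$ be the inner product of $\|\cdot\|_W$. Then $J_2=\|z\|_2^2+\|v\|_W^2$, while $J_1$ differs from $\|z\|_1^2$ by a term depending only on $v$.

\subsection{Proof of Lemma \ref{lem-follower}}

Let $z(0,u',0)=(X',u')$. Summing the increments of $\E[p_k^TX_k']$ gives
\begin{equation}\label{I1}
\langle z(x,u,v),z(0,u',0)\rangle_1=\E\sum_{k\in\TT_t}(u_k')^Tf_k^1.
\end{equation}
The definitions of $p$ and $f^1$ do not require (H). By convexity, each of the two optimality properties in the lemma is equivalent to $f_k^1=0$ for all $k$. Since $f_k^1$ depends only on the trajectory from time $k$ on, restrictions of minimizers are minimizers.

Assume (H), and put $d_k=u_k+H_k^1X_k+H_k^2v_k$. Then
\[
X_{k+1}=\widetilde A_kX_k+\widetilde B_kv_k+B_1d_k.
\]
Summing the increments of $\E[X_k^TP_kX_k]$ and completing squares yields
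\begin{equation}\label{squares}
J_1(t,x;u,v)=\E\Big[x^TP_tx+\sum_{k\in\TT_t}\big(d_k^TM_kd_k+2v_k^TC_kX_k+v_k^TU_kv_k\big)\Big],
\end{equation}
where $U_k=W_1+\E[B_2^TP_{k+1}B_2]-(H_k^2)^TM_kH_k^2$. For fixed $(x,v)$ the map $u\mapsto d$ is an affine homeomorphism. As a function of $d$, the right side of \eqref{squares} is a coercive quadratic form plus a continuous affine term, whose linear part depends linearly and boundedly on $v$. So the minimizer exists, is unique, and is bounded linear in $(x,v)$. Uniqueness gives \eqref{restrict}.

If (H) fails, let $j$ be the largest index with $M_j$ singular, and take $0\ne h\in\ker M_j$. With $x=0$ and $v=0$, let $u_k'=0$ for $k<j$, $u_j'=h$, and $u_k'=-H_k^1X_k'$ for $k>j$. Formula \eqref{squares} from time $j+1$ gives $\|z(0,u',0)\|_1^2=h^TM_jh=0$. Adding $u'$ to any control therefore leaves $J_1$ unchanged, so no minimizer is unique. \hfill$\square$

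\subsection{Proof of Proposition \ref{prop}}

We first compute $\Gamma_kh$. In the renewed case use \eqref{squares} with initial pair $(k,0)$ and $v=h\one_k$. The terms $v_\ell^TC_\ell X_\ell$ vanish, so the minimizer has $d=0$.

In the anchored case use the initial pair $(t,0)$. The follower then minimizes $\sum_id_i^TM_id_i+2h^TC_kX_k$, where
\[
X_k=\sum_{i=t}^{k-1}\Phi_iB_1d_i,\qquad \Phi_i=\widetilde A_{k-1}\cdots\widetilde A_{i+1},\qquad \Phi_{k-1}=I.
\]
Hence $d_i=0$ for $i\ge k$, and $d_i=-M_i^{-1}B_1^T\Phi_i^TC_k^Th$ for $i<k$. It follows that $X_k=-\Sigma_k^tC_k^Th$.

In both cases, $u'=\Gamma_kh$ and $v'=h\one_k$ thus satisfy, for $\ell\in\TT_k$,
\begin{equation}\label{eta}
u'_\ell=-H_\ell^1\eta_\ell-H_\ell^2v'_\ell,\qquad
\eta_{\ell+1}=\widetilde A_\ell\eta_\ell+\widetilde B_\ell v'_\ell,\qquad \eta_k=-D_k^Th.
\end{equation}
The state of $z(0,u',v')$ vanishes up to time $k$. From then on it equals $\eta-\chi$, where $\chi_{\ell+1}=A\chi_\ell$ and $\chi_k=\eta_k$. Summing the increments of $\E[\lambda_\ell^T\eta_\ell]$ and of $\E[Z_\ell^T\chi_\ell]$, we obtain
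\begin{align*}
\E\Big[\sum_{\ell\in\TT_k}\big(X_\ell^TQ_2\eta_\ell+u_\ell^TR_2u'_\ell\big)+X_N^TG_2\eta_N\Big]
&=\E\big[\lambda_k^T\eta_k+h^T\big(\widetilde B_k^T\lambda_{k+1}-(H_k^2)^TR_2u_k\big)\big],\\
\E\Big[\sum_{\ell\in\TT_k}X_\ell^TQ_2\chi_\ell+X_N^TG_2\chi_N\Big]&=\E[Z_k^T\eta_k].
\end{align*}
Subtract the second identity from the first and add $\E[h^TW_2v_k]$. The right side becomes $\E[h^Tf_k^2]$. By linearity, for arbitrary $(x,u,v)$ and arbitrary $v'$,
\begin{equation}\label{I2}
\langle z(x,u,v),z(0,\Gamma v',v')\rangle_2+\langle v,v'\rangle_W=\E\sum_{k\in\TT_t}(v_k')^Tf_k^2.
\end{equation}

The right side of \eqref{ineq} minus its left side is therefore
\[
2\E[h^Tf_k^2]+J_2(k,0;\Gamma_kh,h\one_k).
\]
The last term is nonnegative and homogeneous of degree two in $h$. So the sum is nonnegative for all $h$ exactly when $f_k^2=0$. Finally, $u=\alpha^t(x,v)$ is equivalent to $f^1=0$ by \eqref{I1}. \hfill$\square$

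\subsection{Proof of Theorem \ref{thm-exact}}

Fix $s$ and $j\in\TT_t$, and suppose that $\Omega_k(s)$ is invertible for $k>j$. Consider a control $c$ on $\TT_j$, keeping the matrices $D_k$ of the initial time $t$. Assume that $X_j=0$ or that $\Omega_j(s)$ is invertible too. In the former case $\Theta_jX_j$ and $\mathbf T_jX_j$ are read as zero. Put $\widehat c_k=c_k-\Theta_kX_k$ and $\mathbf y_k=\mathbf Y_k-\mathbf T_kX_k$. Insert
\[
\mathbf Y_{k+1}=\mathbf T_{k+1}(AX_k+Bc_k)+\mathbf y_{k+1}
\]
into \eqref{stacked}. By \eqref{riccati} and the independence of $w_k$ and $\mathcal F_k$, we get, for $k\in\TT_j$,
\begin{equation}\label{triangular}
\left\{\begin{aligned}
\mathbf y_k&=\big(\mathbf K_k+\E[\mathbf L_k\mathbf T_{k+1}B]\big)\widehat c_k+\E_k[\mathbf L_k\mathbf y_{k+1}],\qquad \mathbf y_N=0,\\
f_k&=\Omega_k\widehat c_k+\E_k[\mathbf D_k\mathbf y_{k+1}].
\end{aligned}\right.
\end{equation}
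Thus $f_k-\Omega_k\widehat c_k$ is a linear function of $\widehat c_{k+1},\dots,\widehat c_{N-1}$.

\emph{Part i).} Take $s=0$ and $j=t$. Backward induction in \eqref{triangular} shows that $f=0$ if and only if $\widehat c=0$. Now apply Proposition \ref{prop}.

\emph{Part ii).} The space $l^2(k;\R^m)$ has dimension $m\nu^k$. Let $\mathcal K_j(s)$ be the map $c\mapsto f$ on $l^2(\TT_j;\R^{m_1+m_2})$ with $X_j=0$. The parameter enters only by adding $sv$ to $f^2$. So $\det\mathcal K_j(s)$ is a polynomial whose coefficient of degree $m_2\sum_{k\in\TT_j}\nu^k$ is the determinant of the block $u\mapsto f^1$. This block is injective by Lemma \ref{lem-follower}, so the polynomial is nonzero.

Suppose inductively that, for $k>j$, the matrices $\Omega_k(s)$ are rational in $s$ and invertible for all but finitely many $s$. Then $\Omega_j(s)$ is rational. With $X_j=0$, the map $c\mapsto\widehat c$ is block lower triangular with identity diagonal. By \eqref{triangular}, the map $\widehat c\mapsto f$ is block upper triangular, and its $k$th diagonal block consists of $\nu^k$ copies of $\Omega_k(s)$. Therefore
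\[
\det\mathcal K_j(s)=\prod_{k\in\TT_j}\big(\det\Omega_k(s)\big)^{\nu^k}
\]
for all but finitely many $s$. In particular $\det\Omega_j\not\equiv0$, which continues the induction. At $j=t$ we find $\Delta=\det\mathcal K_t$.

For the initial state $x$, the equation $f=0$ is a square linear system $\mathcal K_t(s)c=\mathcal Nx$, with $\mathcal N$ independent of $s$. At $s=0$ it has exactly one solution if and only if $\Delta(0)\ne0$. In that case $\mathcal K_t(s)^{-1}\mathcal Nx$ is continuous at $s=0$. For small $s\ne0$, \eqref{triangular} identifies it with the control generated by $\Theta_k(s)$.

\emph{A null control.} The following construction works for every $\nu$ and is used again later. Let $s=0$ and suppose that \eqref{riccati} is not regular. Let $j$ be the largest index with $\Omega_j$ singular. Choose $0\ne h\in\ker\Omega_j$ and $0\ne\phi\in l^2(j;\R)$, and put
\begin{equation}\label{null}
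X_j=0,\qquad c_j=\phi h,\qquad c_k=\Theta_kX_k\quad(k>j).
\end{equation}
By \eqref{triangular}, this nonzero control has $f_k=0$ on $\TT_j$. Moreover, $\mathbf Y_j$ is $\phi$ times a deterministic vector.

\emph{Part iii).} Only necessity remains. Suppose that \eqref{riccati} is not regular. It suffices to find a nonzero control with $x=0$ and $f=0$ on $\TT_t$, since it can be added to any solution.

If $j=t$, use \eqref{null} with $\phi=1$. Let $j>t$. Since $\nu=\infty$, the square-integrable functions of $w_{j-1}$ form an infinite-dimensional space. Choose a nonzero $\phi$ in this space that is orthogonal to the finitely many entries of $\mathbf L_{j-1}$ and $\mathbf D_{j-1}$. Extend \eqref{null} by zero before time $j$. Then
\[
\E_{j-1}[\mathbf L_{j-1}\mathbf Y_j]=0,\qquad \E_{j-1}[\mathbf D_{j-1}\mathbf Y_j]=0.
\]
By \eqref{stacked}, $\mathbf Y_k=0$ and $f_k=0$ for all $k<j$, as required. \hfill$\square$

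\subsection{Proof of Theorem \ref{thm-scalar}}

Condition (H) holds because $R_1\succ0$. At stage $k$ define the nonnegative scalars
\[
S_1=B_1R_1^{-1}B_1^T,\quad S_2=B_2W_2^{-1}B_2^T,\quad S_3=B_1R_1^{-1}R_2R_1^{-1}B_1^T,\quad
\vartheta=\frac1{1+S_1P_{k+1}}.
\]
Then $M_k^{-1}B_1^T=\vartheta R_1^{-1}B_1^T$, and \eqref{P} gives
\[
\widetilde A_k=\vartheta A,\quad \widetilde B_k=\vartheta B_2,\quad C_k=\vartheta P_{k+1}AB_2^T,\quad P_k=Q_1+\vartheta P_{k+1}A^2.
\]

Put $\kappa_k=\vartheta P_{k+1}A^2\Sigma_k^t$ in the anchored case, and $\kappa_k=0$ in the renewed case. We claim that $0\le\kappa_k\le1$. Indeed, in the anchored case,
\[
0\le\kappa_k\le P_k\Sigma_k^t,\qquad P_{k+1}\Sigma_{k+1}^t=\vartheta\kappa_k+1-\vartheta.
\]
Since $\Sigma_t^t=0$, forward induction gives $P_k\Sigma_k^t\le1$ and proves the claim.

Now let $s=0$, and suppose that $\mathbf T_{k+1}$ has nonnegative entries $T_1,T_2,T_3$. This holds for $k=N-1$. The equation $\Omega_kc_k+\mathbf D_k\mathbf T_{k+1}AX_k=0$ is the equation $f_k=0$ with $\mathbf Y_{k+1}=\mathbf T_{k+1}X_{k+1}$. Put
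\[
\mu=\vartheta(T_2+P_{k+1}S_3T_1)\ge0,\qquad \bar\mu=(1-\kappa_k)\mu+\kappa_kT_3\ge0.
\]
From \eqref{adjoint} and \eqref{residual} we successively obtain
\[
u_k=-R_1^{-1}B_1^TT_1X_{k+1},\qquad \lambda_k=Q_2X_k+A\mu X_{k+1},\qquad v_k=-W_2^{-1}B_2^T\bar\mu X_{k+1}.
\]
The state equation then gives
\begin{equation}\label{scalar-state}
X_{k+1}=\frac{AX_k}{1+S_1T_1+S_2\bar\mu}.
\end{equation}
If $X_k=0$, these formulas force $c_k=0$, so $\Omega_k$ is invertible. They also give
\[
\mathbf T_k=\mathbf Q+\frac{A^2}{1+S_1T_1+S_2\bar\mu}\,(T_1,\mu,T_3)^T,
\]
whose entries are nonnegative. Backward induction proves regularity. The assertion for $n=2$ is verified in Example \ref{ex2}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm-tc}}

\emph{Part i).} The adjoint processes on $\TT_\tau$ depend only on the trajectory from time $\tau$ on. When $D_k=0$, neither \eqref{residual} nor \eqref{riccati} involves the initial time. Proposition \ref{prop} therefore gives time consistency, and Theorem \ref{thm-exact} i) gives a)$\Rightarrow$b). Time consistency gives b)$\Rightarrow$c). If a) fails, the control \eqref{null} with $\phi=1$ can be added to any solution for $(j,X_j^*)$, so c) fails.

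\emph{Part ii).} Let $\bar f_k^2$ be the renewed residual of the given pair. Its anchored residual for the initial time $\tau$ is $\bar f_k^2-C_k\Sigma_k^\tau(\lambda_k-Z_k)$. Time consistency thus means
\begin{equation}\label{alltau}
\bar f_k^2=C_k\Sigma_k^\tau(\lambda_k-Z_k),\qquad t\le\tau\le k\le N-1.
\end{equation}
Taking $\tau=k$ gives $\bar f_k^2=0$, so the pair is renewed and \eqref{tc} holds. Conversely, an anchored solution satisfies \eqref{alltau} for $\tau=t$. If \eqref{tc} holds, then $\bar f_k^2=0$, and \eqref{alltau} follows for every $\tau$.

\emph{Part iii).} Regard the entries of $A,B_1,B_2$, of the symmetric weights, and of $x$ as real variables. The quantities $\det M_k$ and $\det\mathcal K_t(0)$ are rational functions of these variables. By Cramer's rule, so is the first component $\psi$ of
\[
C_{N-1}\Sigma_{N-1}^t(\lambda_{N-1}-Z_{N-1}),
\]
evaluated at the solution of $f=0$. By ii), it suffices to find one point at which all these functions are defined and nonzero. The product of their numerators and denominators is then the required polynomial.

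Let $A,B_1,B_2$ have entry $1$ in position $(1,1)$ and zeros elsewhere. Let $R_2=0$, let all other weights be identity matrices, and let $x$ be the first unit vector. All components of $X$ after the first vanish. The components of $f_k^1$ and $f_k^2$ after the first equal the corresponding components of $u_k$ and $v_k$. The first components are those of the scalar game with $R_2=0$ and all other data equal to $1$.

By Theorem \ref{thm-scalar}, $\mathcal K_t(0)$ is invertible, and $X_N\ne0$ by \eqref{scalar-state}. In the scalar game,
\[
C_{N-1}=\tfrac12,\qquad \Sigma_{N-1}^t\ge M_{N-2}^{-1}>0,\qquad \lambda_{N-1}-Z_{N-1}=-\tfrac12X_N.
\]
Hence $\psi\ne0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm-cost}}

By \eqref{I2}, the leader's equilibrium conditions test her cost along the directions given by $\Gamma$, whereas precommitment tests it along those given by $\Lambda$. The comparison resembles the error analysis of Petrov--Galerkin methods \cite{XZ}. What we exploit here is that the difference of the two directions is orthogonal to the equilibrium trajectory in the \emph{follower's} form. The following version of the Shisha--Mond inequality \cite{SM} transfers this information to the leader's form.

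\begin{lemma}\label{lem-SM}
Under \eqref{compare}, if $\langle z,\zeta\rangle_1=0$, then $|\langle z,\zeta\rangle_2|\le(\sqrt b-\sqrt a)\,\|z\|_2\|\zeta\|_1$.
\end{lemma}

\begin{proof}
Work in the span of $z$ and $\zeta$ modulo the null vectors of $\|\cdot\|_1$, which are also null for $\|\cdot\|_2$. There $\langle\cdot,\cdot\rangle_2=\langle S\,\cdot,\cdot\rangle_1$, with $S$ self-adjoint and with spectrum in $[a,b]$. For $g=\sqrt{ab}$,
\[
(S-gI)^2-(\sqrt b-\sqrt a)^2S=(S-aI)(S-bI)\preceq0.
\]
Thus $\|(S-gI)z\|_1\le(\sqrt b-\sqrt a)\|z\|_2$. Since $\langle z,\zeta\rangle_2=\langle(S-gI)z,\zeta\rangle_1$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\emph{Step 1: regularity.} Let $\theta<1$, and suppose that \eqref{riccati} is not regular. Let $(u,v)$ be the control \eqref{null} with $\phi=1$, extended by zero before time $j$. Put
\[
z=z(0,u,v),\qquad \zeta=z(0,\Gamma v-u,0),
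\]
so that $z+\zeta=z(0,\Gamma v,v)$. The process $\Gamma v-u$ vanishes before time $j$, and $f^1$ vanishes from time $j$ on. So $\langle z,\zeta\rangle_1=0$ by \eqref{I1}. Since $\Lambda v$ minimizes the follower's cost,
\[
\|\zeta\|_1^2=J_1(t,0;\Gamma v,v)-J_1(t,0;u,v)\le J_1(t,0;\Gamma v,v)-J_1(t,0;\Lambda v,v)\le\gamma\|v\|_W^2.
\]
Similarly, $v$ vanishes before time $j$ and $f^2$ vanishes from time $j$ on. Identity \eqref{I2} with $v'=v$ and Lemma \ref{lem-SM} give
\begin{align*}
0&=\|z\|_2^2+\langle z,\zeta\rangle_2+\|v\|_W^2\\
&\ge\|z\|_2^2-2\sqrt\theta\,\|z\|_2\|v\|_W+\|v\|_W^2\ \ge\ (1-\theta)\|v\|_W^2.
\end{align*}
Hence $v=0$, and then $u|_{\TT_j}=\alpha^j(0,0)=0$. This contradicts $c_j\ne0$.

\emph{Step 2: the cost.} By Step 1 and Theorem \ref{thm-exact}, there is a unique solution $(u^*,v^*)$. The lower bound in \eqref{price} holds because $u^*=\alpha^t(x,v^*)$.

Let $v^{\pc}$ attain the precommitted cost. Abbreviate the two costs by $J^*$ and $J^{\pc}$, and put
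\[
z^*=z(x,u^*,v^*),\quad \widehat v=v^*-v^{\pc},\quad \widehat z=z(0,\Lambda\widehat v,\widehat v),\quad
\zeta=z(0,\Gamma\widehat v-\Lambda\widehat v,0).
\]
The precommitted trajectory is $z^*-\widehat z$, and its first-order condition in the direction $\widehat v$ reads
\[
\langle z^*-\widehat z,\widehat z\rangle_2+\langle v^*-\widehat v,\widehat v\rangle_W=0.
\]
Define $r\ge0$ by $r^2=\|\widehat z\|_2^2+\|\widehat v\|_W^2$. It follows that
\begin{equation}\label{pyth}
r^2=\langle z^*,\widehat z\rangle_2+\langle v^*,\widehat v\rangle_W=J^*-J^{\pc}.
\end{equation}

In both $z^*$ and $\widehat z$ the follower responds optimally. So \eqref{I1} gives $\langle z^*,\zeta\rangle_1=\langle\widehat z,\zeta\rangle_1=0$, and therefore
\[
\|\zeta\|_1^2=\|\widehat z+\zeta\|_1^2-\|\widehat z\|_1^2\le\gamma\|\widehat v\|_W^2.
\]
Write $(\sigma_1,\sigma_2)=(\|z^*\|_2,\|v^*\|_W)$ and $(\widehat\sigma_1,\widehat\sigma_2)=(\|\widehat z\|_2,\|\widehat v\|_W)$. Use \eqref{I2} with $v'=\widehat v$, then \eqref{pyth} and Lemma \ref{lem-SM}, to get
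\begin{equation}\label{key}
r^2=-\langle z^*,\zeta\rangle_2\le2\sqrt\theta\,\sigma_1\widehat\sigma_2.
\end{equation}

We have $\sigma_1^2+\sigma_2^2=J^*$ and $\widehat\sigma_1^2+\widehat\sigma_2^2=r^2$. Also $\sigma_1\widehat\sigma_1+\sigma_2\widehat\sigma_2\ge r^2$ by \eqref{pyth}. Lagrange's identity now gives
\[
(\sigma_1\widehat\sigma_2-\sigma_2\widehat\sigma_1)^2=J^*r^2-(\sigma_1\widehat\sigma_1+\sigma_2\widehat\sigma_2)^2\le r^2(J^*-r^2)=r^2J^{\pc}.
\]
The Cauchy--Schwarz inequality gives $\sigma_1\widehat\sigma_2+\sigma_2\widehat\sigma_1\le r\sqrt{J^*}$. Together these yield
\[
2\sigma_1\widehat\sigma_2\le r\big(\sqrt{J^*}+\sqrt{J^{\pc}}\big).
\]
If $r=0$, there is nothing to prove. Otherwise \eqref{key} implies
\[
J^*-J^{\pc}=r^2\le\theta\big(\sqrt{J^*}+\sqrt{J^{\pc}}\big)^2.
\]
Dividing by $\sqrt{J^*}+\sqrt{J^{\pc}}$ gives $(1-\theta)\sqrt{J^*}\le(1+\theta)\sqrt{J^{\pc}}$, which proves i).

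\emph{Step 3: sharpness.} Put $g=\sqrt{ab}$, $\delta=(\sqrt b-\sqrt a)/\sqrt g$, $\omega=2/\delta$ and $\rho=\sqrt\theta$. Take $t=0$, $N=2$, $Q_1=Q_2=0$, $R_1=R_2=W_1=0$, $W_2=1$, $G_1=g^{-1}I$, and
\[
A=\begin{pmatrix}0&0&0\\1&0&0\\0&1&-\omega\end{pmatrix},\quad
B_1=x=\begin{pmatrix}1\\0\\0\end{pmatrix},\quad
B_2=\rho\begin{pmatrix}0\\\omega\\1\end{pmatrix},\quad
G_2=\begin{pmatrix}1&0&0\\0&1+\delta^2&-\delta\\0&-\delta&1\end{pmatrix}.
\]
The lower block of $G_2$ has determinant $1$ and trace $(a+b)/g$. So $G_2$ has eigenvalues $a/g$, $1$, $b/g$, and \eqref{compare} holds. Since $AB_2=0$,
\[
X_2=(u_1,\ u_0+\rho\omega v_1,\ 1+\rho v_1)^T.
\]
The follower's unique response is $u_0=-\rho\omega v_1$, $u_1=0$, so (H) holds. His only reaction to $v_1$ occurs at time $0$, and he does not react to $v_0$. If he restarts at time $1$, he again chooses $u_1=0$. Thus $\Gamma=0$ for both kinds of solution, and $\gamma=\rho^2\omega^2/g$. Formula \eqref{theta} returns the prescribed value $\rho^2$.

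Put $y=1+\rho v_1$, so that $X_2=(0,0,y)^T$ under the follower's response. The leader's stationary conditions are
\[
v_0=0,\qquad 0=v_1+B_2^TG_2X_2=v_1-\rho y.
\]
They require $(1-\theta)y=1$, which is impossible for $\theta=1$. For $\theta<1$,
\[
J^*=v_1^2+y^2=\frac{1+\theta}{(1-\theta)^2},\qquad
J^{\pc}=\min_{v_1}\big[v_1^2+(1+\rho v_1)^2\big]=\frac1{1+\theta}.
\]
This proves ii). \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

Fix $v$, and write $\zeta=z(0,\Gamma v-\Lambda v,0)=(\eta,\Gamma v-\Lambda v)$. By \eqref{eta} with $D_k=0$ and by linearity, the pair $(\Gamma v,v)$ has $d=0$ in \eqref{squares}. Let $d$ now denote the process belonging to $(\Lambda v,v)$. The process belonging to $\zeta$ is then $-d$, so
\[
\E\sum_kd_k^TM_kd_k=\|\zeta\|_1^2\ge\E\sum_k\eta_k^TQ_1\eta_k.
\]
Subtracting the two instances of \eqref{squares}, we find
\begin{align*}
J_1(t,0;\Gamma v,v)-J_1(t,0;\Lambda v,v)&=\E\sum_k\big(2v_k^TC_k\eta_k-d_k^TM_kd_k\big)\\
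&\le\E\sum_k\big(2v_k^TC_k\eta_k-\eta_k^TQ_1\eta_k\big)\le\E\sum_kv_k^TC_kQ_1^{-1}C_k^Tv_k.
\end{align*}
Hence \eqref{test} gives $\theta\le\theta_0$. The same argument applies at every later initial time. Theorems \ref{thm-tc} and \ref{thm-cost} yield the first assertions.

For the last one, let $V_k$ be the leader's equilibrium cost from time $k$. The choice $v=0$, with \eqref{compare} and \eqref{squares}, shows that $J_2^{\pc}(k,X_k^*)\le b\,\E[(X_k^*)^TP_kX_k^*]$. By time consistency we may apply \eqref{price} at $(k,X_k^*)$, which gives $V_k\le\beta\,\E|X_k^*|^2$. Consequently
\[
V_k-V_{k+1}\ge q\,\E|X_k^*|^2\ge(q/\beta)V_k.
\]
Here $q\le\beta$, since $qI\preceq Q_2\preceq bQ_1\preceq bP_k$. Iteration gives
\[
q\,\E|X_k^*|^2\le V_k\le(1-q/\beta)^{k-t}\beta\,\E|x|^2,
\]
as claimed. \hfill$\square$

\section{Numerical Examples}\label{sec-ex}

\begin{example}\label{ex1}
Take the coefficients of \cite[Example 2.1]{NLZ}:
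\[
A=B_1=B_2=Q_1=R_1=G_1=W_2=1,\quad R_2=W_1=0,\quad Q_2=3,\quad G_2=2.
\]
For $N=3$, $t=1$ and $x=291$, compare the two kinds of solution.
\end{example}

\emph{Solution.} The follower's conditions are $u_1=-X_2-X_3$ and $u_2=-X_3$. They give
\[
X_2=\tfrac15(2x+2v_1-v_2),\qquad X_3=\tfrac15(x+v_1+2v_2).
\]
For both kinds, the leader's condition at time $1$ is $v_1+\frac65X_2+\frac25X_3=0$.

The anchored self at time $2$ expects $u_2$ to react to $v_2$ with slope $-\frac25$, while $X_2$ stays fixed. Her condition is $v_2+\frac65X_3=0$. The unique anchored solution is
\[
(u_1^*,v_1^*)=(-105,-106),\qquad X_2^*=80,\qquad (u_2^*,v_2^*)=(-25,-30).
\]
If the game restarts at $(2,80)$, the slope is $-\frac12$ and the condition becomes $v_2+X_3=0$. The solution is then $u_2=v_2=-\frac{80}3$. So the anchored solution is not time-consistent.

The renewed solution uses $v_2+X_3=0$ from the outset. It is $u_1=v_1=-\frac4{11}x$ and $u_2=v_2=-\frac1{11}x$.

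For these coefficients Corollary \ref{cor} applies on every horizon. We have $C_k=P_{k+1}/(1+P_{k+1})$ and $P_k=1+C_k$, so $0<C_k<0.62$ by induction. With $a=0$ and $b=3$, condition \eqref{test} holds for $\theta_0=0.29$.

Finally, change $W_2$ to $0$ in the two-stage game. The anchored conditions become $X_2=X_3=0$, with the unique solution $v_1=-x$, $v_2=0$. Yet the matrices $F_k$ of \cite{NLZ} vanish, because $W_2=R_2=0$. Their invertibility is therefore not necessary. \hfill$\square$

\begin{example}\label{ex2}
Let $N=3$, $t=1$, $Q_1=Q_2=G_1=I$, $R_1=W_2=1$, $R_2=W_1=0$, and
\[
A=\begin{pmatrix}1&0\\1&0\end{pmatrix},\quad
B_1=x=\begin{pmatrix}1\\0\end{pmatrix},\quad
B_2=\begin{pmatrix}0\\1\end{pmatrix},\quad
G_2=\begin{pmatrix}g_{11}&g_{12}\\g_{12}&1\end{pmatrix}\succ0.
\]
Determine when solutions exist.
\end{example}

\emph{Solution.} The follower's response is $u_1=-1+\frac27(1-v_2)$, $u_2=-\frac17(1-v_2)$. It gives
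\[
X_3=\tfrac17(1-v_2,\ 2+5v_2)^T.
\]
The leader's condition at time $1$ is $2v_1+1=0$. At time $2$ the anchored condition is $v_2+(\frac17,1)G_2X_3=0$, and the renewed condition is $v_2+(0,1)G_2X_3=0$. These reduce, respectively, to
\[
(84-g_{11}-2g_{12})v_2+g_{11}+9g_{12}+14=0,\qquad (12-g_{12})v_2+g_{12}+2=0.
\]
There is no anchored solution for $(g_{11},g_{12})=(84,0)$, and no renewed solution for $(145,12)$. This completes the proof of Theorem \ref{thm-scalar}.

For $(g_{11},g_{12})=(200,-14)$ there is exactly one anchored solution, namely $u^*=(-1,0)$ and $v^*=(-\frac12,1)$. At $k=2$, however, the second matrix that \cite[Theorem 3.10]{NLZ} requires to be invertible equals
\[
I+B_2\,(\tfrac17,1)\,G_2=\begin{pmatrix}1&0\\102/7&0\end{pmatrix},
\]
which is singular. In the notation of Theorem \ref{thm-exact},
\[
\det\Omega_2(s)=2s,\qquad \Delta(s)=7(s+2)\big(s-\tfrac{88}{49}\big).
\]
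Thus $\det\Omega_1$ has a pole at $s=0$ that cancels the zero of $\det\Omega_2$, and $\Delta(0)\ne0$. \hfill$\square$

\section{Conclusion}\label{sec-concl}

For LQ Stackelberg games with nonnegative definite weights and a unique follower response, we have characterized the unique existence of anchored solutions in the deterministic case and of renewed solutions under i.i.d.\ multiplicative noise. Renewed solutions are time-consistent, while anchored solutions with at least two stages generically are not. Under \eqref{compare}, the condition $\theta<1$ guarantees solvability of the Riccati-like equation and bounds the leader's loss from giving up commitment, with optimal constants. We have not treated the continuous-time equations of \cite{MY}, for which a counterpart of Theorem \ref{thm-cost} would be of interest.

\end{document}
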